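\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\oC}{\overline{\mathbb{C}}_+}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Res}{\operatorname*{Res}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\hvartheta}{\widehat{\vartheta}}
\newcommand{\tvartheta}{\widetilde{\vartheta}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
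\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
 {\bfseries\Large Fastest rates of estimation in unstable} \\[2mm]
 {\bfseries\Large stochastic differential equations with time delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ be the solution of
\[
 \dd X(t) = \vartheta \int_{[-r,0]} X(t+u) \, a(\dd u) \, \dd t + \dd W(t) ,
\]
where $a$ is a finite signed measure, and let $X$ be observed up to time $T$. Benke and Pap proved that near an unstable value of $\vartheta$ the maximum likelihood estimator converges at the rate $T^{-m_\vartheta^*-1}$, where $m_\vartheta^*$ depends on the multiplicities of the imaginary characteristic roots. We study how fast this rate can be if the gain $r|\vartheta|\|a\|$ is at most $G$. The exponent $m_\vartheta^*+1$ never exceeds $\sqrt{G/2}+1$, and we construct unstable equations in which it is $(1+o(1))\sqrt{G/2}$ as $G\to\infty$. We also treat finite horizons. For a zero initial segment, the supremum of the Fisher information for $\log|\vartheta|$ over all non-explosive equations with gain at most $G$ is
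\[
 \exp\bigl\{(2+o(1))\sqrt{2G}\,\arsinh\sqrt{T/r}\bigr\}
 \qquad \text{as } G\min\{T/r,1\}\to\infty .
\]
This gives a local two-point lower bound for the error of every estimator. On the logarithmic scale, the maximum likelihood estimator attains it in the constructed equations.
\end{abstract}

\section{Introduction}

Parameters of a linear time series can be estimated unusually well on the boundary of stability, and the more so the higher the multiplicity of the critical roots.

This paper asks how far this effect can go in a stochastic differential equation with time delay. For comparison, take an AR($p$) process
\[
 X_k = \beta_1 X_{k-1} + \cdots + \beta_p X_{k-p} + \vare_k , \qquad k \in \{1,\ldots,n\} .
\]
In the stable case least squares converges at the rate $n^{-1/2}$. If no root is explosive and $1$ is a root of multiplicity $d$, then $\beta_1+\cdots+\beta_p$ is estimated at the rate $n^{-d}$, see Chan and Wei \cite{ChanWei}. The same scalings govern nearly unstable sequences, see Jeganathan \cite{Jeg} and van der Meer, Pap and van Zuijlen \cite{MPZ}. The exponent is limited by the order of the model, since $d\leq p$.

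For the delay equation \eqref{SDDE} below, with parameter $\vartheta$ and delay measure $a$ on $[-r,0]$, Benke and Pap \cite{BP17,BP19} found the scaling $T^{-m_\vartheta^*-1}$ at an unstable point. They showed that on this scale the model converges to a model without delay. They do not discuss which values of $m_\vartheta^*$ occur. The cases that have been worked out have small multiplicities. For a uniformly distributed delay both unstable points have the scaling $T^{-1}$, see \cite{BP15}, and in the two-parameter model of Gushchin and K\"uchler \cite{GK} the roots are at most double. A general delay equation, however, has no order that would limit the exponent.

We show that the role of the order is played by $\sqrt{G/2}$, where $G$ is a bound on the gain $r|\vartheta|\|a\|$, the product of the length and the strength of the feedback. The exponent $m_\vartheta^*+1$ is at most $\sqrt{G/2}+1$, and this is asymptotically attained as $G\to\infty$ (Theorem \ref{exponent}). The bound is short. The work lies in the examples, because a root of nearly maximal multiplicity has to be created while all other roots stay out of the right half-plane.

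A bound on $m_\vartheta^*$ says nothing about a finite horizon, where a cluster of stable roots may act like a multiple root. Our main result, Theorem \ref{info}, covers all non-explosive equations with gain at most $G$ and zero initial segment. It identifies the logarithm of the largest Fisher information, with the exact constant, as $G\min\{T/r,1\}\to\infty$. In the sense of Theorem \ref{accuracy}, the best relative accuracy is then
\begin{equation}\label{best}
 \exp\bigl\{-(1+o(1))\sqrt{2G}\,\arsinh\sqrt{T/r}\bigr\} .
\end{equation}
If $T/r\to\infty$, this is $(T/r)^{-(1+o(1))\sqrt{G/2}}$. If $T/r\to0$, it is the stretched exponential $\exp\{-(1+o(1))\sqrt{2GT/r}\}$. The same examples are extremal throughout the range. Our sharpness statements are asymptotic, and we do not find the exact largest exponent for each fixed $G$.

The closest earlier results are deterministic. For finitely many point delays, the P\'olya--Szeg\H{o} bound limits multiplicities by the number of coefficients. Boussaada, Mazanti and Niculescu \cite{BMN} proved that in equations with one delay a root attaining that bound is a rightmost root. We borrow from them the use of Kummer functions, although their problem has no constraint on the gain. Square-root laws for the multiplicity of a zero of a polynomial with restricted coefficients were proved by Borwein, Erd\'elyi and K\'os \cite{BEK} and Erd\'elyi \cite{Erd}. Our bound on $m_\vartheta^*$ uses the same duality with test polynomials, and atoms placed at the squares also appear in the constructions of \cite{Erd}. Those laws hold up to constant factors and leave the other zeros unrestricted. Hood and Bindel \cite{HB} bound the transient growth of a given delay equation by pseudospectral methods. We know of no earlier result that gives \eqref{best} or the examples of Theorem \ref{exponent}.

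\section{Preliminaries}

Write $\RR_+:=[0,\infty)$ and $\CC_+:=\{z\in\CC:\Re z>0\}$, and let $\oC$ be the closure of $\CC_+$. For a finite signed measure $\nu$, let $\|\nu\|$ be its total variation and $\widehat\nu(z):=\int\ee^{-zs}\,\nu(\dd s)$. Functions are identified with the measures of which they are densities. The Chebyshev polynomial $\cT_n$ satisfies $|\cT_n|\leq1$ on $[-1,1]$, $\cT_n(1)=1$, $\cT_n'(1)=n^2$ and
\begin{equation}\label{cheb}
 \cT_n(1+2t)=\cosh\bigl(2n\arsinh\sqrt t\bigr), \qquad t\in\RR_+ .
\end{equation}

By a \emph{model} we mean a triple $(r,a,\vartheta)$, where $r>0$, $a\neq0$ is a finite signed measure on $[-r,0]$, and $\vartheta\in\RR\setminus\{0\}$. With a standard Wiener process $W$, it defines the equation
\begin{equation}\label{SDDE}
 \begin{cases}
  \dd X(t)=\vartheta Y(t)\,\dd t+\dd W(t), & t\in\RR_+,\\
  X(t)=0, & t\in[-r,0],
 \end{cases}
 \qquad Y(t):=\int_{[-r,0]}X(t+u)\,a(\dd u).
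\end{equation}
Here $r$ and $a$ are known. The \emph{gain} of the model is
\[
 \Gamma:=r\,|\vartheta|\,\|a\| .
\]
Let $\PP_{\vartheta,T}$ be the law of $(X(t))_{t\in[-r,T]}$. By \cite[Lemma 2.1]{BP19}, for $\theta\in\RR$ we have, under $\PP_{\vartheta,T}$,
\begin{equation}\label{RN}
 \log\frac{\dd\PP_{\theta,T}}{\dd\PP_{\vartheta,T}}
 =(\theta-\vartheta)\int_0^TY(t)\,\dd W(t)-\frac{(\theta-\vartheta)^2}{2}\int_0^TY(t)^2\,\dd t .
\end{equation}

It is convenient to use the measure $\mu(B):=\vartheta a(-B)$ on $[0,r]$. Then $\Gamma=r\|\mu\|$, and the characteristic function is
\[
 h(z):=z-\widehat\mu(z), \qquad z\in\CC .
\]
For a zero $\lambda$ of $h$, let $\tm_\vartheta(\lambda)$ be the largest integer $\ell\geq0$ for which
\[
 c_{\vartheta,\lambda,\ell}:=\int_{[-r,0]}\Res_{z=\lambda}\frac{(z-\lambda)^\ell\ee^{zu}}{h(z)}\,a(\dd u)
\]
is non-zero, or $-\infty$ if there is none. Let $v_\vartheta^*$ be the supremum of $\Re\lambda$ over the zeros with $\tm_\vartheta(\lambda)\geq0$, and let $m_\vartheta^*$ be the maximum of $\tm_\vartheta(\lambda)$ over the zeros with $\Re\lambda=v_\vartheta^*$. As in \cite{BP19}, the model is \emph{unstable} if $v_\vartheta^*=0$. We call it \emph{non-explosive} if $v_\vartheta^*\leq0$. The value $\vartheta=0$ was excluded above at no loss, since there $h(z)=z$ and $m_0^*\leq0$.

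The next result is taken from \cite[Theorems 3.1 and 4.1]{BP19}. It explains the meaning of $m_\vartheta^*$ and is not used in our proofs.

\begin{Thm}\label{BP}
Let the model be unstable, let $\alpha\in\RR$, and suppose that \eqref{SDDE} is observed up to time $T$ with the parameter $\vartheta+\alpha T^{-m_\vartheta^*-1}$. As $T\to\infty$, the maximum likelihood estimator (MLE) of $\alpha$ converges in distribution to the MLE of $\alpha$ in a linear system without delay, observed on $[0,1]$. If $0$ is the only zero of $h$ on the imaginary axis, this system is real and has dimension $m_\vartheta^*+1$.
\end{Thm}

\begin{Lem}\label{roots}
Let $\lambda$ be a zero of $h$ of multiplicity $n+1$.
\begin{enumerate}
 \item[\textup{(i)}] If $\lambda\neq0$, then $\tm_\vartheta(\lambda)=n$. If $\lambda=0$, then $\tm_\vartheta(0)=n-1$ for $n\geq1$, and $\tm_\vartheta(0)=-\infty$ for $n=0$. In particular, a model is non-explosive if and only if $h$ has no zeros in $\CC_+$.
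 \item[\textup{(ii)}] If $f(s)=p(s)\ee^{-\lambda s}$ with a polynomial $p$ of degree at most $n$, then $\int f\,\dd\mu=-f'(0)$.
\end{enumerate}
\end{Lem}

\noindent\textbf{Proof.}
Since $\widehat\mu/h=z/h-1$, we have $\vartheta c_{\vartheta,\lambda,\ell}=\Res_{z=\lambda}(z-\lambda)^\ell z/h(z)$. Thus $\tm_\vartheta(\lambda)+1$ is the order of the pole of $z/h(z)$ at $\lambda$, if there is one, and (i) follows. For $f_k(s):=(-s)^k\ee^{-\lambda s}$ we have $h^{(k)}(\lambda)=-f_k'(0)-\int f_k\,\dd\mu$, which gives (ii).
\proofend

\medskip
Let $x$ be the fundamental solution, that is, $x=0$ on $(-\infty,0)$, $x(0)=1$ and $\dot x(t)=\int x(t-s)\,\mu(\dd s)$ for almost all $t>0$. We recall from \cite[Section 1]{BP17} that $X(t)=\int_0^tx(t-s)\,\dd W(s)$. Moreover, if $h$ has no zeros in $\CC_+$, then $x(t)=O(\ee^{ct})$ for every $c>0$, and $\widehat x=1/h$ on $\CC_+$. It follows that $\vartheta Y(t)=\int_0^t\dot x(t-s)\,\dd W(s)$. By \eqref{RN}, the Fisher information for $\log|\vartheta|$ is therefore
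\begin{equation}\label{IT}
 I_T:=\vartheta^2\EE\int_0^TY(t)^2\,\dd t=\int_0^T(T-t)\,\dot x(t)^2\,\dd t .
\end{equation}

Changing the unit of time by a factor $c>0$ replaces $r$, $T$, $\mu(B)$, $h(z)$ and $x(t)$ by $r/c$, $T/c$, $c\mu(cB)$, $ch(z/c)$ and $x(ct)$. This preserves $\Gamma$, $T/r$, $I_T$, $m_\vartheta^*$ and the sign of $v_\vartheta^*$. Hence we may always assume $r=1$.

\section{Unstable models with a given gain}

The examples are built from three functions. The first, $R$, has the optimal total variation but infinite memory. The second, $K_n$, has finite memory and a zero of the required multiplicity. The third, $F$, has memory independent of $n$ and is chosen so that $K_nF$ is close to $R$.

Let $\cM$ be the Banach algebra of the transforms $\widehat\nu:\oC\to\CC$ of finite signed measures on $\RR_+$, with the norm $\|\widehat\nu\|:=\|\nu\|$. This norm dominates the supremum norm on $\oC$. For $\delta>0$, the function $\delta/(z+\delta)$ is the transform of the probability density $k_\delta(t):=\delta\ee^{-\delta t}$ on $\RR_+$. Put
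\[
 \cH:=\{H:H-z\in\cM\}, \qquad \cF:=\{F:(z+1)(F-1)\in\cM\},
\]
with the metrics $\|H_1-H_2\|$ and $\|(z+1)(F_1-F_2)\|$. Convergence in $\cF$ implies uniform convergence on $\oC$. For $H\in\cH$ we have $H/(z+1)\in\cM$, and
\begin{equation}\label{prod}
 HF=H+\frac{H}{z+1}\,(z+1)(F-1) .
\end{equation}
Thus multiplication is a continuous map from $\cH\times\cF$ to $\cH$.

Define
\[
 R(z):=z-\frac23+\frac{8}{\pi^2}\sum_{j=1}^\infty\frac{(-1)^{j+1}}{j^2}\,\ee^{-\pi^2j^2z/4}, \qquad z\in\oC .
\]
Then $R\in\cH$, $R(0)=0$ and
\begin{equation}\label{normR}
 \|R-z\|=\frac23+\frac43=2 .
\end{equation}
On the imaginary axis $R$ is a version of Riemann's non-differentiable function. The theta inversion used below is the classical tool for that function, see Duistermaat \cite{Dui}.

\begin{Lem}\label{LR}
The function $R$ has no zeros in $\oC\setminus\{0\}$, and on this set $|R(z)|\leq C|z|^{3/2}|\ee^{-1/z}|$ with a constant $C$.
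\end{Lem}

\noindent\textbf{Proof.}
For $y>0$, Poisson summation gives
\[
 R'(y)=\sum_{j\in\ZZ}(-1)^j\ee^{-\pi^2j^2y/4}=\frac{4}{\sqrt{\pi y}}\sum_{k=1,3,5,\ldots}\ee^{-k^2/y} .
\]
Integrate over $(0,z)$ with $z>0$, and substitute $1/y=1/z+t/k^2$ in the $k$th term. We get
\begin{equation}\label{theta}
 R(z)=\frac{4z^{3/2}}{\sqrt\pi}\sum_{k=1,3,5,\ldots}\frac{\ee^{-k^2/z}}{k^2}\,\Phi\Bigl(\frac{z}{k^2}\Bigr),
 \qquad \Phi(z):=\int_0^\infty\frac{\ee^{-t}\,\dd t}{(1+tz)^{3/2}} .
\end{equation}
On $\oC\setminus\{0\}$ we have $|\Phi|\leq1$ and $|\ee^{-k^2/z}|\leq|\ee^{-1/z}|\leq1$. So \eqref{theta} extends to this set by analyticity and continuity, and the upper bound follows.

By the definition of $R$, we have $|R(z)|\geq|z-\frac23|-\frac43$. It remains to consider $z=|z|\ee^{\ii\varphi}\neq0$ with $|\varphi|\leq\pi/2$ and $|z-\frac23|\leq\frac43$. With $c:=\cos\varphi\in[0,1]$, such points satisfy
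\begin{equation}\label{disc}
 1+\tfrac32|z|\leq1+c+\sqrt{c^2+3}\leq\sqrt{8(1+c)}=4\cos(\varphi/2) .
\end{equation}
The second inequality compares a convex and a concave function of $c$, and it holds at $c=0$ and at $c=1$.

Let $\zeta$ have the gamma distribution with shape $3/2$ and scale $1$. Then $(1+tz)^{-3/2}=\EE\ee^{-tz\zeta}$, and hence $\Phi(z)=\EE(1+z\zeta)^{-1}$. Further,
\[
 \Re\frac{\ee^{\ii\varphi/2}}{1+z\zeta}=\frac{(1+|z|\zeta)\cos(\varphi/2)}{|1+z\zeta|^2}\geq\frac{\cos(\varphi/2)}{1+|z|\zeta} .
\]
Jensen's inequality and \eqref{disc} give $|\Phi(z)|\geq1/4$. Since $\sum_{k=3,5,\ldots}k^{-2}=\pi^2/8-1<1/4$, the first term of the series \eqref{theta} is larger in modulus than all the others together. Thus $R(z)\neq0$.
\proofend

\medskip
Next put $K(z):=z\ee^{-1/z}$ with $K(0):=0$, and for integers $n\geq3$ put
\[
 K_n(z):=\frac{n^{2n}z^{n+1}}{(n-1)!}\int_0^1\ee^{-n^2zs}s^{n-1}(1-s)^n\,\dd s .
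\]

\begin{Lem}\label{LK}
The function $K_n$ has a zero of multiplicity $n+1$ at $0$ and no other zeros in $\oC$, and $K_n-z$ is the transform of a finite signed measure on $[0,n^2]$. Moreover, $K\in\cH$ and $K_n\to K$ in $\cH$.
\end{Lem}

\noindent\textbf{Proof.}
The integral is a positive multiple of Kummer's function ${}_1F_1(n;2n+1;-n^2z)$. All zeros of ${}_1F_1(n;2n+1;\cdot)$ have positive real part by a theorem of Wynn \cite{Wynn}, see also \cite[Proposition 2.10]{BMN}. This proves the statement about zeros.

Integrating by parts $n+1$ times, we obtain
\[
 K_n(z)=z-1-\frac{(-1)^n}{n}\,\ee^{-n^2z}+\int_0^{n^2}\ee^{-zt}q_n(t)\,\dd t ,
\]
where
\[
 q_n(t)=\sum_{j=0}^{n-2}\frac{(-t)^j}{j!\,(j+2)!}\prod_{i=1}^{j+1}\Bigl(1-\frac{i^2}{n^2}\Bigr)
 =\frac{n+1}{n^3}\,P^{(2,1)}_{n-2}\Bigl(1-\frac{2t}{n^2}\Bigr) .
\]
The last equality is the hypergeometric series of the Jacobi polynomial $P^{(2,1)}_{n-2}$. The first expression shows that $q_n$ converges locally uniformly to $q(t):=\sum_{j\geq0}(-t)^j/(j!\,(j+2)!)$.

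By Szeg\H{o} \cite[Theorem 7.32.2]{Sze}, applied at both endpoints,
\[
 |P^{(2,1)}_k(1-2s)|\leq Ck^{-1/2}s^{-5/4}(1-s)^{-3/4}, \qquad k\geq1,\quad s\in(0,1).
\]
Consequently $|q_n(t)|\leq C't^{-5/4}(1-t/n^2)^{-3/4}$, and
\[
 \int_L^{n^2}|q_n(t)|\,\dd t\leq C''(L^{-1/4}+n^{-1/2}), \qquad 1\leq L\leq n^2 .
\]
Hence $q$ is integrable, and the restriction of $q_n$ to $[0,n^2]$ converges to $q$ in $L^1(\RR_+)$. Termwise integration gives $z-1+\widehat q(z)=z\ee^{-1/z}$, which finishes the proof.
\proofend

\begin{Lem}\label{LF}
For every $\vare>0$ there exist $L>0$ and $F\in\cF$ such that $F$ has no zeros in $\oC$, the functions $F$ and $z(F-1)$ are transforms of finite signed measures on $[0,L]$, and $\|KF-z\|<2+\vare$.
\end{Lem}

\noindent\textbf{Proof.}
Write $R=z-\widehat\varrho$ and $K=z-\widehat\kappa$. We first show that $R_\delta:=z^2(z+\delta)^{-2}R$ tends to $R$ in $\cH$ as $\delta\downarrow0$. We have
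\[
 R-R_\delta=\Bigl(2-\frac{\delta}{z+\delta}\Bigr)\Bigl(\frac{\delta z}{z+\delta}-\frac{\delta\widehat\varrho}{z+\delta}\Bigr).
\]
Since $\varrho(\RR_+)=0$ and $\|k_\delta(\cdot-s)-k_\delta\|_{L^1}=2(1-\ee^{-\delta s})$, it follows that
\[
 \|R-R_\delta\|\leq6\delta+6\int(1-\ee^{-\delta s})\,|\varrho|(\dd s)\to0 .
\]
By \eqref{normR} we can fix $\delta$ with $\|R_\delta-z\|<2+\vare$.

Next we divide by $K$. Put
\[
 F_0(z):=\frac{R(z)\,z\ee^{1/z}}{(z+\delta)^2}, \qquad F_0(0):=0, \qquad D:=(z+1)(F_0-1),
\]
so that $KF_0=R_\delta$. By Lemma \ref{LR}, $F_0$ is continuous on $\oC$ and vanishes only at $0$. Both $R(z)$ and $z\ee^{1/z}$ equal $z+O(1)$ at infinity, so $D$ is bounded and analytic on $\CC_+$. On the imaginary axis $z\ee^{1/z}=-K(-z)=z+\widehat\kappa(-z)$, and therefore
\[
 D(z)=\frac{z(z+1)}{(z+\delta)^2}\bigl(\widehat\kappa(-z)-\widehat\varrho(z)-2\delta\bigr)
  -\frac{z+1}{(z+\delta)^2}\bigl(\widehat\varrho(z)\widehat\kappa(-z)+\delta^2\bigr), \qquad z\in\ii\RR .
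\]
The rational factors belong to $\cM$. Hence $D=\widehat\nu$ on $\ii\RR$ for a finite signed measure $\nu$ on $\RR$. As $D/(z+1)$ lies in the Hardy space $H^2(\CC_+)$, the Paley--Wiener theorem shows that $k_1*\nu$ vanishes on $(-\infty,0)$. So does $\nu=k_1*\nu+(k_1*\nu)'$. The bounded analytic functions $D$ and $\widehat\nu$ now agree on $\oC$, that is, $F_0\in\cF$.

To remove the zero at the origin, put $F_\eta(z):=F_0(z+\eta)$ with $\eta>0$. Then
\[
 (z+1)(F_\eta(z)-1)=\Bigl(1-\frac{\eta}{z+1+\eta}\Bigr)D(z+\eta),
\]
and $D(z+\eta)$ is the transform of $\ee^{-\eta s}\nu(\dd s)$. Thus $F_\eta\to F_0$ in $\cF$ as $\eta\downarrow0$. By \eqref{prod} we can fix $\eta$ with $\|KF_\eta-z\|<2+\vare$. The function $F_\eta$ has no zeros in $\oC$ and tends to $1$ at infinity, so $\inf_{\oC}|F_\eta|>0$.

Finally we truncate. Write $F_\eta=1+\widehat f$, where $f$ is integrable, vanishes on $(-\infty,0)$, and $\nu_\eta:=f+f'$ is a finite signed measure. Let $\chi$ be equal to $1$ on $(-\infty,L-1]$, equal to $0$ on $[L,\infty)$, and linear in between. Put $F:=1+\widehat{\chi f}$. Then $(z+1)(F-1)$ is the transform of $\chi\nu_\eta+\chi'f$, which is carried by $[0,L]$ and tends to $\nu_\eta$ in total variation as $L\to\infty$. Hence $F\to F_\eta$ in $\cF$, and in particular uniformly on $\oC$. For large $L$, the function $F$ has all the required properties.
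\proofend

\begin{Thm}\label{exponent}
\begin{enumerate}
 \item[\textup{(i)}] Every unstable model satisfies $\Gamma\geq2(m_\vartheta^*)^2$. If $h(0)=0$ and $\tm_\vartheta(0)=m_\vartheta^*$, then $\Gamma\geq2(m_\vartheta^*+1)^2$.
 \item[\textup{(ii)}] There are finite signed measures $a_n$ on $[-1,0]$, $n\geq3$, with
 \[
  \lim_{n\to\infty}\frac{\|a_n\|}{2n^2}=1,
 \]
 such that the characteristic function of the model $(1,a_n,1)$ has a zero of multiplicity $n+1$ at $0$ and no other zeros in $\oC$. This model is unstable, and its scaling is $T^{-m_\vartheta^*-1}=T^{-n}$.
\end{enumerate}
Consequently, the largest exponent $m_\vartheta^*+1$ among unstable models with $\Gamma\leq G$ is at most $\sqrt{G/2}+1$, and it equals $(1+o(1))\sqrt{G/2}$ as $G\to\infty$.
\end{Thm}

Note that by (ii) the real limit system of Theorem \ref{BP} occurs in every dimension $n\geq3$.

\medskip
\noindent\textbf{Proof of Theorem \ref{exponent}.}
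Let $r=1$, and let $\ii\omega$ with $\omega\in\RR$ be a zero of $h$ of multiplicity $n+1$. The function $f(s):=\cT_n(1-2s)\ee^{-\ii\omega s}$ is bounded by $1$ on $[0,1]$. By Lemma \ref{roots}(ii),
\[
 \Gamma=\|\mu\|\geq|f'(0)|=|2n^2+\ii\omega|\geq2n^2 .
\]
Choose the zero so that $\tm_\vartheta(\ii\omega)=m_\vartheta^*$. By Lemma \ref{roots}(i), $n=m_\vartheta^*$ if $\omega\neq0$, and $n=m_\vartheta^*+1$ if $\omega=0$. This proves (i).

Let $\Gamma_n$ be the infimum of the gains of the models whose zeros are as described in (ii). We have just seen that $\Gamma_n\geq2n^2$. Given $\vare>0$, take $F$ and $L$ from Lemma \ref{LF}. Since $K_nF-z=(K_n-z)F+z(F-1)$, the product $K_nF$ is the characteristic function of a model with $r=n^2+L$. By Lemmas \ref{LK} and \ref{LF} it has the required zeros, and by \eqref{prod},
\[
 \frac{\Gamma_n}{n^2}\leq\frac{n^2+L}{n^2}\,\|K_nF-z\|\to\|KF-z\|<2+\vare \qquad\text{as } n\to\infty .
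\]
Thus $\Gamma_n/(2n^2)\to1$. Choose such a model with gain at most $\Gamma_n+1$, rescale time so that $r=1$, and absorb $\vartheta$ into the measure. This defines $a_n$. Lemma \ref{roots}(i) gives $v_\vartheta^*=0$ and $m_\vartheta^*=n-1$.
\proofend

\begin{Ex}
Equality can occur in the second bound of (i). The equation
\[
 \dd X(t)=\vartheta\bigl(3X(t)-4X(t-\tfrac12)+X(t-1)\bigr)\,\dd t+\dd W(t)
\]
has $\Gamma=8$ at $\vartheta=1$. Here $h(0)=0$ and $h'(z)=(1-\ee^{-z/2})^2$, so $h(z)\sim z^3/12$ at $0$. For $\omega>0$ we have $\Re h(\ii\omega)=-2(1-\cos(\omega/2))^2\leq0$, and $h(\ii\omega)=\ii\omega$ wherever equality holds. Hence the argument of $h(\ii\omega)$ moves from $3\pi/2$ to $\pi/2$ as $\omega$ runs over $(0,\infty)$. The argument of $h(z)/z^3$ therefore changes by $-2\pi$ along the imaginary axis. Since $h(z)/z^3\sim z^{-2}$ at infinity, it has the same limiting change along large right semicircles run upwards. So $h$ has no zeros in $\oC\setminus\{0\}$. The model is unstable with $m_\vartheta^*=1$, and its scaling is $T^{-2}$.
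\end{Ex}

\section{Asymptotics of the largest Fisher information}

For $G,\tau>0$, let $\cI(G,\tau)$ be the supremum of $I_{\tau r}$ over all non-explosive models with $\Gamma\leq G$, and put
\[
 A(G,\tau):=\sqrt{2G}\,\arsinh\sqrt\tau .
\]
We have $A(G,\tau)\geq\sqrt{G\tau}$ for $\tau\leq1$, and $A(G,\tau)\geq\sqrt{G/2}\,\log(4\tau)$ for $\tau\geq1$. Hence
\begin{equation}\label{negl}
 A(G,\tau)\to\infty \quad\text{and}\quad \frac{\log(1+G\tau)}{A(G,\tau)}\to0 \qquad\text{as } G\min\{\tau,1\}\to\infty .
\end{equation}

To bound $I_T$ from above we need a lower bound for $|h|$. If $\|\mu\|\leq G$ and $h$ has no zeros in $\CC_+$, then
\[
 U(z):=\log\frac{\sqrt2\,|z+G|}{|h(z)|}
\]
is harmonic on $\CC_+$. It is non-negative, because $|h(z)|\leq|z|+G\leq\sqrt2\,|z+G|$. We first bound $U$ at a distance of order $G$ from the imaginary axis. Then we use the finiteness of the delay to carry the bound towards the axis. The link between resolvent bounds of the form $\ee^{c/\Re z}$ and growth of the form $\ee^{c'\sqrt t}$ is classical, see Atzmon \cite{Atz} for discrete time. Here we need the exact constant and the effect of the finite delay.

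\begin{Lem}\label{far}
For every $\vare>0$ there is $\delta>0$ such that
\[
 \delta\,U(\delta G+\ii\omega)\leq\frac{1+\vare}{2}
\]
for all $G>0$, all $\omega\in\RR$ and all non-explosive models with $\|\mu\|\leq G$, whatever the value of $r$.
\end{Lem}

\noindent\textbf{Proof.}
Replacing $h(z)$ by $h(Gz)/G$, we may assume $G=1$. Put $\beta:=(1+\vare)/2$. If the statement fails, there are measures $\mu_k$ as in the lemma, with functions $U_k$, and numbers $\omega_k$ such that $U_k(1/k+\ii\omega_k)>\beta k$. Since $U_k(z)\leq\log(3\sqrt2)$ for $|z|\geq2$, the sequence $(\omega_k)$ is bounded. Along a subsequence, $\omega_k\to\omega$, and $\mu_k$ converges weakly$^*$ in the dual of $C_0(\RR_+)$ to a signed measure $\mu_\infty$ with $\|\mu_\infty\|\leq1$.

By Harnack's inequality in the half-plane, $\xi\,U_k(\xi+\ii\omega_k)$ is non-decreasing in $\xi>0$. Thus $U_k(\xi+\ii\omega_k)\geq\beta/\xi$ for $\xi\geq1/k$. In the limit, $h_\infty:=z-\widehat\mu_\infty$ satisfies
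\begin{equation}\label{flat}
 h_\infty(\xi+\ii\omega)=O(\ee^{-\beta/\xi}) \qquad\text{as } \xi\downarrow0 .
\end{equation}
Put
\[
 \psi(t):=\int_{\RR_+}\cos(2\sqrt{ts})\cos(\omega s)\,\mu_\infty(\dd s), \qquad g(t):=\frac{2t-\psi(t)}{\sqrt t}, \qquad t>0 .
\]
The function $\psi$ is continuous and $|\psi|\leq1$. From $\int_0^\infty\ee^{-t/\xi}t^{-1/2}\cos(2\sqrt{ts})\,\dd t=\sqrt{\pi\xi}\,\ee^{-\xi s}$ we get
\[
 \int_0^\infty\ee^{-t/\xi}g(t)\,\dd t=\sqrt{\pi\xi}\,\Re h_\infty(\xi+\ii\omega) .
\]
Consider $\Psi(p):=\int_0^\beta\ee^{p(\beta-t)}g(t)\,\dd t$, an entire function of exponential type. It is bounded for $\Re p\leq0$. It is bounded on the positive half-line by \eqref{flat}, because $\int_\beta^\infty\ee^{p(\beta-t)}g(t)\,\dd t$ is bounded for $p\geq1$. The Phragm\'en--Lindel\"of theorem in the two right quadrants and Liouville's theorem show that $\Psi$ is constant. Letting $p\to-\infty$, we find $\Psi=0$. Hence $g=0$ on $(0,\beta]$, and $1+\vare=2\beta=\psi(\beta)\leq1$, a contradiction.
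\proofend

\begin{Lem}\label{near}
Consider a non-explosive model with $r=1$ and $\|\mu\|\leq G$. Put $N:=\sqrt{G/2}$ and $b:=\frac12+\frac1G$. Let $0<\xi_0\leq\xi_1$ and $w_j:=(\xi_j^2+4N^2)^{1/2}$. Then for all $\omega\in\RR$,
\[
 b(w_0-\xi_0)+U(\xi_0+\ii\omega)
 \leq\frac{w_1}{2N}\bigl(b(w_1-\xi_1)+U(\xi_1+\ii\omega)\bigr)\artanh\frac{2N}{w_0} .
\]
\end{Lem}

\noindent\textbf{Proof.}
Put $E(z):=\ee^{z/2}h(z)$. The quotient $E(-z)/E(z)$ has modulus $1$ on the imaginary axis, so it has no poles in $\oC$. It is bounded there, since $|\ee^{-z}h(-z)|\leq|z|+G$ and $|h(z)|\geq|z|-G$. The maximum principle gives the Hermite--Biehler inequality $|E(-z)|\leq|E(z)|$ on $\oC$.

Define on $\oC$
\[
 V(z):=b\Re z-U(z)=\log|E(z)|+\Bigl(\frac{\Re z}{G}-\log\bigl(\sqrt2\,|z+G|\bigr)\Bigr),
\]
and extend $V$ to $\CC$ by $V(-\overline z):=V(z)$. The extension of the first term is $\max\{\log|E(z)|,\log|E(-z)|\}$, which is subharmonic. The second term is harmonic for $\Re z>-G$, and its derivative with respect to $\Re z$ at a point $\ii y$ is $1/G-G/(G^2+y^2)\geq0$. Its extension is therefore subharmonic too. So $V$ is subharmonic on $\CC$, harmonic off the imaginary axis, and $V(z)\leq b|\Re z|$.

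The even function $V_\omega(z):=\frac12(V(\ii\omega+z)+V(\ii\omega-z))$ has the same three properties, and $V_\omega(\xi)=b\xi-U(\xi+\ii\omega)$ for $\xi>0$. An even subharmonic function of $z$ is a subharmonic function of $z^2$. Hence
\[
 \Pi(w):=b\Re w-V_\omega\bigl(\sqrt{w^2-4N^2}\bigr), \qquad w\in\CC_+,
\]
is well defined and superharmonic, and it is harmonic off the segment $(0,2N]$. It is non-negative, since $|\Re\sqrt{w^2-4N^2}|\leq\Re w$. Indeed, $(\Re\sqrt\zeta)^2=(|\zeta|+\Re\zeta)/2$ does not increase when $\zeta$ moves to the left.

A non-negative superharmonic function on a half-plane is the sum of a linear term, a Poisson integral and the Green potential of its Riesz measure, see \cite[Chapters 1 and 4]{AG}. For real $w>2N$ this gives
\[
 \Pi(w)=cw+\int_\RR\frac{w}{w^2+t^2}\,\sigma_1(\dd t)+\int_{(0,2N]}\artanh\frac tw\,\sigma_2(\dd t)
\]
with $c\geq0$ and non-negative measures $\sigma_1$, $\sigma_2$. Put $d:=(2N)^{-1}\artanh(2N/w_0)$. We claim that each of the three kernels $k$ satisfies $k(w_0)\leq d\,w_1k(w_1)$. For the first two, $wk(w)$ is non-decreasing and $d\geq1/w_0$. For the third, convexity of $\artanh$ on $[0,1)$ gives
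\[
 \artanh\frac{t}{w_0}\leq d\,t\leq d\,w_1\artanh\frac{t}{w_1}, \qquad 0<t\leq2N .
\]
Thus $\Pi(w_0)\leq d\,w_1\Pi(w_1)$. This is the statement, because $\Pi(w_j)=b(w_j-\xi_j)+U(\xi_j+\ii\omega)$.
\proofend

\medskip
In the other direction, a multiple zero forces growth at every horizon. The proof uses the classical pairing between a delay equation and its adjoint, see Hale and Verduyn Lunel \cite{HVL}.

\begin{Lem}\label{growth}
Let $r=1$ and $\|\mu\|\leq G$, and let $0$ be a zero of $h$ of multiplicity $n+1$. Then
\[
 \max_{t\in[0,S]}|x(t)|\geq\frac{\cT_n(1+2S)}{1+GS}, \qquad S>0 .
\]
\end{Lem}

\noindent\textbf{Proof.}
Put $p(t):=\cT_n(1+2(S-t))$, so that $|p|\leq1$ on $[S,S+1]$. By Lemma \ref{roots}(ii), $p'(t)=-\int p(t+s)\,\mu(\dd s)$. By the equation for $x$,
\[
 \int_0^Sp(t)\dot x(t)\,\dd t=\int_{[0,1]}\int_0^{(S-s)_+}p(t+s)x(t)\,\dd t\,\mu(\dd s) .
\]
Integrating $(px)'$ over $[0,S]$, we therefore obtain
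\[
 p(0)=p(S)x(S)+\int_{[0,1]}\int_{(S-s)_+}^Sp(t+s)x(t)\,\dd t\,\mu(\dd s) .
\]
In the last integral $t+s\in[S,S+1]$. So the right-hand side is at most $(1+GS)\max_{[0,S]}|x|$.
\proofend

\medskip
For large $G$, let $n(G)$ be the largest $n$ with $\|a_n\|\leq G$, where $a_n$ is taken from Theorem \ref{exponent}. Then $n(G)\sim\sqrt{G/2}$ as $G\to\infty$.

\begin{Thm}\label{info}
For equation \eqref{SDDE}, with zero initial segment,
\[
 \frac{\log\cI(G,\tau)}{2A(G,\tau)}\to1 \qquad\text{as } G\min\{\tau,1\}\to\infty .
\]
The same holds if $\cI(G,\tau)$ is replaced by the information $I_\tau$ in the unstable model $(1,a_{n(G)},1)$, which does not depend on $\tau$.
\end{Thm}

Note that explosive models have to be excluded, since for $r=1$ and $\mu=G\delta_0$ we have $\log I_\tau\sim2G\tau$. Note also that the theorem contains a bound that is free of $r$. We may enlarge $r$ to $\max\{r,T\}$, and $\arsinh\sqrt\tau\leq\sqrt\tau$. So, uniformly over non-explosive models, $\log I_T\leq(2+o(1))\sqrt{2|\vartheta|\|a\|T}$ as $|\vartheta|\|a\|T\to\infty$.

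\medskip
\noindent\textbf{Proof of Theorem \ref{info}.}
Let $r=1$ and $T=\tau$, and fix $\vare\in(0,1)$. Write $N:=\sqrt{G/2}$ and $A:=A(G,T)=2N\arsinh\sqrt T$. Consider any non-explosive model with $\|\mu\|\leq G$. Take $\delta$ from Lemma \ref{far}, and put
\[
 \xi_0:=\frac{N}{\sqrt{T(1+T)}}, \qquad \xi_1:=\delta G .
\]
Since $\xi_0\leq G/\sqrt{2GT}$, we have $\xi_0\leq\xi_1$ as soon as $GT\geq1/(2\delta^2)$. In the notation of Lemma \ref{near},
\[
 w_0=(1+2T)\xi_0, \qquad b(w_0-\xi_0)\geq T\xi_0, \qquad \artanh\frac{2N}{w_0}=2\arsinh\sqrt T .
\]
Further, $w_1-\xi_1\leq2N^2/\xi_1$, and $\xi_1U(\xi_1+\ii\omega)\leq(1+\vare)N^2$ by Lemma \ref{far}. Hence
\[
 w_1\bigl(b(w_1-\xi_1)+U(\xi_1+\ii\omega)\bigr)
 \leq\Bigl(1+\frac{2}{\delta^2G}\Bigr)^{1/2}\Bigl(2+\vare+\frac2G\Bigr)N^2\leq2(1+\vare)N^2
\]
once $G$ exceeds a constant depending only on $\vare$. Lemma \ref{near} now gives
\begin{equation}\label{key}
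 T\xi_0+U(\xi_0+\ii\omega)\leq(1+\vare)A, \qquad \omega\in\RR .
\end{equation}
The Laplace transform of $\dot x$ is $\widehat\mu/h$, and $|\widehat\mu(z)/h(z)|\leq G\ee^{U(z)}/(\sqrt2\,|z+G|)$. By \eqref{IT}, Plancherel's theorem and \eqref{key},
\[
 I_T\leq T\ee^{2T\xi_0}\int_0^\infty\ee^{-2\xi_0t}\dot x(t)^2\,\dd t
 \leq\frac{T\ee^{2(1+\vare)A}}{4\pi}\int_\RR\frac{G^2\,\dd\omega}{G^2+\omega^2}
 =\frac{GT}{4}\,\ee^{2(1+\vare)A} .
\]
This holds uniformly over the models. By \eqref{negl}, the upper limit of $\log\cI(G,\tau)/(2A)$ is at most $1$.

Now consider the model $(1,a_n,1)$ with $n=n(G)$, and put $S:=(1-\vare)T$. By the Cauchy--Schwarz inequality and \eqref{IT},
\[
 \max_{[0,S]}|x|\leq1+\Bigl(S\int_0^S\dot x(t)^2\,\dd t\Bigr)^{1/2}\leq1+\sqrt{I_T/\vare} .
\]
By concavity, $\arsinh\sqrt S\geq(1-\vare)\arsinh\sqrt T$. Lemma \ref{growth} and \eqref{cheb} yield
\[
 1+\sqrt{I_T/\vare}\geq\frac{\exp\{(1-\vare)(n/N)A\}}{2(1+GT)} .
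\]
Since $n/N\to1$, it follows from \eqref{negl} that the lower limit of $\log I_T/(2A)$ is at least $1-\vare$. As $I_T\leq\cI(G,\tau)$ and $\vare$ is arbitrary, both statements follow.
\proofend

\section{Accuracy of the maximum likelihood estimator}

It remains to pass from the Fisher information to the error of estimators. This can be done by standard arguments, with constants that do not depend on the model.

Let $\gamma>0$ and $\theta_1:=(1+2\gamma)\vartheta$. By \eqref{RN}, the Kullback--Leibler divergence $\int\log(\dd\PP_{\vartheta,T}/\dd\PP_{\theta_1,T})\,\dd\PP_{\vartheta,T}$ equals $2\gamma^2I_T$. By Pinsker's inequality, the two probabilities of any event differ by at most $\gamma\sqrt{I_T}$. An estimator $\tvartheta_T$ cannot be closer than $\gamma|\vartheta|$ to both $\vartheta$ and $\theta_1$. Hence
\begin{equation}\label{two}
 \max_{\theta\in\{\vartheta,\theta_1\}}\PP_{\theta,T}\bigl(|\tvartheta_T-\theta|\geq\gamma|\vartheta|\bigr)\geq\frac{1-\gamma\sqrt{I_T}}{2} .
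\end{equation}

Conversely, suppose $I_T>0$. By \eqref{RN}, the MLE $\hvartheta_T$ satisfies
\[
 \frac{\hvartheta_T-\vartheta}{\vartheta}=\frac{Z}{Q}, \qquad
 Z:=\vartheta\int_0^TY(t)\,\dd W(t), \qquad Q:=\vartheta^2\int_0^TY(t)^2\,\dd t ,
\]
where $\EE Z^2=\EE Q=I_T$. The process $Y$ is centred Gaussian. So $Q/I_T$ has the law of $\sum_j\lambda_j\zeta_j^2$, where the $\zeta_j$ are independent standard normal variables, $\lambda_j\geq0$ and $\sum_j\lambda_j=1$. For $\eta>0$ this gives
\[
 \PP_{\vartheta,T}(Q\leq\eta I_T)\leq\sqrt\ee\,\EE\ee^{-Q/(2\eta I_T)}=\sqrt\ee\,\prod_j(1+\lambda_j/\eta)^{-1/2}\leq\sqrt{\ee\eta} .
\]
For $M>0$, Chebyshev's inequality gives $\PP_{\vartheta,T}(|Z|\geq M\eta\sqrt{I_T})\leq(M\eta)^{-2}$. Choosing $\eta=M^{-4/5}$, we obtain
\begin{equation}\label{MLE}
 \PP_{\vartheta,T}\bigl(|\hvartheta_T-\vartheta|\geq M|\vartheta|I_T^{-1/2}\bigr)\leq3M^{-2/5} .
\end{equation}

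Fix $\vare\in(0,1)$, put $A:=A(G,T/r)$, and let $G\min\{T/r,1\}$ be large. By Theorem \ref{info}, $I_T\leq\ee^{(2+\vare)A}$ in every non-explosive model with $\Gamma\leq G$, and $I_T\geq\ee^{(2-\vare)A}$ in the model $(1,a_{n(G)},1)$. We apply \eqref{two} with $\gamma=\ee^{-(1+\vare)A}$ and \eqref{MLE} with $M=\ee^{\vare A/2}$. Since $A\to\infty$ by \eqref{negl}, this proves the following theorem. Its lower bound is local: non-explosiveness is assumed at $\vartheta$, and not at the neighbouring value.

\begin{Thm}\label{accuracy}
For every $\vare\in(0,1)$ there is $C_\vare>0$ such that the following holds for equation \eqref{SDDE}, with zero initial segment, whenever $G\min\{T/r,1\}\geq C_\vare$. Put $A:=\sqrt{2G}\,\arsinh\sqrt{T/r}$ and $\gamma:=\ee^{-(1+\vare)A}$.
\begin{enumerate}
 \item[\textup{(i)}] In every non-explosive model $(r,a,\vartheta)$ with $\Gamma\leq G$, every estimator $\tvartheta_T$ satisfies
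 \[
  \max_{\theta\in\{\vartheta,\,(1+2\gamma)\vartheta\}}\PP_{\theta,T}\bigl(|\tvartheta_T-\theta|\geq\ee^{-(1+\vare)A}|\vartheta|\bigr)\geq\frac{1-\vare}{2} .
 \]
 \item[\textup{(ii)}] In the unstable model $(r,a,\vartheta)=(1,a_{n(G)},1)$, which has $\Gamma\leq G$, the MLE satisfies
 \[
  \PP_{\vartheta,T}\bigl(|\hvartheta_T-\vartheta|\geq\ee^{-(1-\vare)A}|\vartheta|\bigr)\leq\vare .
 \]
\end{enumerate}
\end{Thm}

\begin{thebibliography}{99}

\bibitem{AG}
\textsc{Armitage, D. H.} and \textsc{Gardiner, S. J.} (2001).
\textit{Classical Potential Theory}. Springer-Verlag, London.

\bibitem{Atz}
\textsc{Atzmon, A.} (1980).
Operators which are annihilated by analytic functions and invariant subspaces.
\textit{Acta Math.} \textbf{144} 27--63.

\bibitem{BP15}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2015).
Asymptotic inference for a stochastic differential equation with uniformly distributed time delay.
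\textit{J. Statist.\ Plann.\ Inference} \textbf{167} 182--192.

\bibitem{BP17}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2017).
One-parameter statistical model for linear stochastic differential equation with time delay.
\textit{Statistics} \textbf{51(3)} 510--531.

\bibitem{BP19}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2019).
Nearly unstable family of stochastic processes given by stochastic differential equations with time delay.
arXiv:1910.07816.

\bibitem{BEK}
\textsc{Borwein, P.}, \textsc{Erd\'elyi, T.} and \textsc{K\'os, G.} (1999).
Littlewood-type problems on $[0,1]$.
\textit{Proc.\ London Math.\ Soc.} \textbf{79} 22--46.

\bibitem{BMN}
\textsc{Boussaada, I.}, \textsc{Mazanti, G.} and \textsc{Niculescu, S.-I.} (2021).
The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations: When delay-systems characteristics meet the zeros of Kummer functions.
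arXiv:2107.11363.

\bibitem{ChanWei}
\textsc{Chan, N. H.} and \textsc{Wei, C. Z.} (1988).
Limiting distributions of least squares estimates of unstable autoregressive processes.
\textit{Ann.\ Statist.} \textbf{16(1)} 367--401.

\bibitem{Dui}
\textsc{Duistermaat, J. J.} (1991).
Selfsimilarity of `Riemann's nondifferentiable function'.
\textit{Nieuw Arch.\ Wisk.\ (4)} \textbf{9} 303--337.

\bibitem{Erd}
\textsc{Erd\'elyi, T.} (2014).
Coppersmith--Rivlin type inequalities and the order of vanishing of polynomials at 1.
arXiv:1406.2560.

\bibitem{GK}
\textsc{Gushchin, A. A.} and \textsc{K\"uchler, U.} (1999).
Asymptotic inference for a linear stochastic differential equation with time delay.
\textit{Bernoulli} \textbf{5(6)} 1059--1098.

\bibitem{HVL}
\textsc{Hale, J. K.} and \textsc{Verduyn Lunel, S. M.} (1993).
\textit{Introduction to Functional Differential Equations}. Springer-Verlag, New York.

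\bibitem{HB}
\textsc{Hood, A.} and \textsc{Bindel, D.} (2016).
Pseudospectral bounds on transient growth for higher order and constant delay differential equations.
arXiv:1611.05130.

\bibitem{Jeg}
\textsc{Jeganathan, P.} (1991).
On the asymptotic behavior of least-squares estimators in AR time series with roots near the unit circle.
\textit{Econometric Theory} \textbf{7} 269--306.

\bibitem{MPZ}
\textsc{van der Meer, T.}, \textsc{Pap, G.} and \textsc{van Zuijlen, M. C. A.} (1999).
Asymptotic inference for nearly unstable AR($p$) processes.
\textit{Econometric Theory} \textbf{15(2)} 184--217.

\bibitem{Sze}
\textsc{Szeg\H{o}, G.} (1975).
\textit{Orthogonal Polynomials}, 4th ed. American Mathematical Society, Providence.

\bibitem{Wynn}
\textsc{Wynn, P.} (1973).
On the zeros of certain confluent hypergeometric functions.
\textit{Proc.\ Amer.\ Math.\ Soc.} \textbf{40} 173--182.

\end{thebibliography}
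\end{document}
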